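# On the limits of convex regularization of the $L_\infty$ estimator in linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $L_\infty$ estimator is unstable when the noise reaches its extremes only near one point of the design, and Knight has proposed to stabilize it by convex regularization. We determine how much can be gained in this way. For a regular random design, and symmetric noise whose bound falls off smoothly from a single peak, we find the best rate at which the slopes can be estimated by minimizing any convex function of the residual vector. It is the better of the least squares and $L_\infty$ rates, except on a critical curve, where a factor $\sqrt{\ln n}$ is gained. In an example with uniform noise, the rate suggested for the LS-Chebyshev estimator is $n^{-2/3}$, its true rate is $n^{-1/3}$, the best convex rate is $n^{-1/2}$, and a non-convex function of the residuals attains $n^{-1}$.

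**Key words:** $L_\infty$ estimator, convex regularization, lower bounds, analytic center, prescribed projections.

**JEL classification:** C13, C21

## 1 Introduction

Suppose that

$$Y_i=x_i^T\beta+\varepsilon_i=\beta_0+z_i^Tb+\varepsilon_i\quad(i=1,\cdots,n)\tag{1}$$

where $x_i=(1,z_i^T)^T$, $z_i\in R^d$ and the pairs $(z_i,\varepsilon_i)$ are i.i.d. The $L_\infty$ estimator makes the largest absolute residual as small as possible. Knight (2020) found its limiting distribution for homogeneous noise. If the noise is bounded and has mass of order $t^\alpha$ within $t$ of each endpoint, the error is of order $n^{-1/\alpha}$, which improves on least squares when $\alpha<2$.

Knight also observed that this behaviour can break down when the noise approaches its overall bounds $\pm\gamma_0$ only near a few design points. He proposed convex modifications, the M-Chebyshev estimators, and argued heuristically that they have error $O_p(a_n^{-1})$, where $a_n^{-1}$ is the distance of the most extreme errors from $\pm\gamma_0$.

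We ask what the best possible modification of this kind can achieve. We allow any convex function of the residual vector. It need not be a sum of losses, and it may depend on $n$ and on the true distribution of $(z_i,\varepsilon_i)$. We assume that the noise is symmetric with boundary exponent $\alpha$, and that its bound falls off like $|z-z^*|^k$, $k\ge1$, from a single point $z^*$. Put $\alpha^*=2-(d+2)/k$ and

$$\delta_n=\begin{cases}n^{-(k-1)/(\alpha k+d)}&\text{if }\alpha<\alpha^*\\ (n\ln n)^{-1/2}&\text{if }\alpha=\alpha^*\\ n^{-1/2}&\text{if }\alpha>\alpha^*.\end{cases}\tag{2}$$

Under the regularity conditions (A1)–(A3) of section 3, no convex criterion determines $b$ to within $o(\delta_n)$, except with vanishing probability. In section 4, we show that $\delta_n$ is attained. We also show that the slope of Knight's LS-Chebyshev estimator has the suggested rate if and only if $k=1$ and $\alpha+d\ge2$. In section 5, we show that convexity is the obstacle: for continuously distributed data, every equivariant slope estimator can be imitated arbitrarily well by minimizing a non-convex function of the residuals.

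A note on scope: the covariates must enter the criterion only through the residuals, so weights depending on $z_i$ are excluded. When a criterion has several minimizers, we judge it by the worst one. We do not treat fixed designs, several peaks or optimal constants.

## 2 Preliminaries

Let $X$ and $Z$ have rows $x_i^T$ and $z_i^T$, and let $|\cdot|$ be the Euclidean norm. A *convex criterion* is a lower semicontinuous convex function $\Phi:R^n\to(-\infty,\infty]$ that is not identically infinite. Writing $\phi=(\phi_0,\phi_1^T)^T$, its slope error is

$$\Delta(\Phi)=\sup\{|\phi_1-b|:\phi\text{ minimizes }\Phi(Y-X\phi)\}.$$

We set $\Delta(\Phi)=\infty$ if the set of minimizers is empty or unbounded. Some convention about ties is unavoidable, since every estimator minimizes $\Phi\equiv0$.

This class contains the $L_r$ criteria for $1\le r\le\infty$, regression quantiles, and all sums and maxima of these. It contains the rank criteria of Jaeckel (1972), once $(\sum r_i)^2$ is added to fix the intercept. For convex non-decreasing $\rho$, it contains the M-Chebyshev criterion

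$$\Phi(r)=\min_{\gamma\ge\max|r_i|}\ \sum_{i=1}^n\{\rho(\gamma-r_i)+\rho(\gamma+r_i)\}.$$

The choice $\rho(x)=x^2$ gives the LS-Chebyshev estimator, which minimizes

$$\max_i r_i^2+\frac1n\sum_{i=1}^nr_i^2.\tag{3}$$

EXAMPLE 1. Let $z_i$ be uniform on $[-1,1]$. Given $z_i$, let $\varepsilon_i$ be uniform on $[-\sigma(z_i),\sigma(z_i)]$, where $\sigma(z)=1-z^2/2$. Then $P(\varepsilon_i>1-t)\sim(\sqrt2/3)t^{3/2}$, so the point process assumptions of Knight (2020, sections 4 and 5) hold with $a_n=n^{2/3}$. Our results give the following orders for the slope error.

| Criterion | Error | Source |
|---|---|---|
| LS-Chebyshev, heuristic rate | $n^{-2/3}$ | Knight (2020) |
| LS-Chebyshev, true rate | $n^{-1/3}$ | Theorem 4 |
| Best convex criterion | $n^{-1/2}$ | Theorems 2 and 3 |
| A non-convex criterion | $O_p(n^{-1})$ | Theorem 5 and Example 3 |

The idea behind the lower bound is to condition on the residuals at a trial value of the slope. This freezes the gradient of $\Phi$, however complicated $\Phi$ may be. The gradient with respect to the slope is then a fixed linear combination of independent covariates. Such a statistic responds to a shift in their conditional means, but hardly at all to a small movement of the edge of their support.

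Yi and Neykov (2024) give finite sample bounds for the $L_\infty$ estimator with homogeneous noise. Kao *et al.* (2024) and Compton and Schramm (2026) obtain fast rates by choosing an $L_r$ loss from the data. The latter show that this is nearly optimal for symmetric log-concave noise independent of the covariates.

Several limitations of convex methods are also known. Feng *et al.* (2024) find the smallest asymptotic variance of a convex M-estimator in regular models, and Bean *et al.* (2013) treat a high-dimensional version of that problem. Chen *et al.* (2020) prove a lower bound for convex losses under contamination, and Celentano and Montanari (2022) prove one for convex penalties. Closest in spirit to our result is the theorem of Compton and Schramm (2026) that convex M-estimators fail to recover $\beta$ exactly from a small planted set of noiseless observations. These results concern M-estimators or penalized least squares. Ours covers arbitrary convex functions of the residual vector, and gives the exact rate in a non-regular model with covariate-dependent noise.

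## 3 A lower bound for convex criteria

Translating and rescaling the covariates does not affect rates for the slopes, so we take $z^*=0$ and $|z_i|\le1$. Write $z=s\theta$ with $s\ge0$ and $|\theta|=1$. When $d=1$, the unit sphere carries counting measure. The letters $c$ and $C$ denote positive constants, which may change from line to line but do not depend on $n$ or $\Phi$. We write $\asymp$ for equality up to such constants.

Our conditions are as follows.

**(A1)** $\varepsilon_i=\sigma(z_i)\xi_i$ with $\xi_i$ independent of $z_i$. For some $\alpha>0$, the density of $\xi_i$ on $(-1,1)$ is $(1-t^2)^{\alpha-1}$ times an even Lipschitz function that is bounded away from 0.

**(A2)** $z_i$ has a bounded density $p$ that vanishes outside $\mathcal C=\{s\theta:s\le1,\ \theta\in\Omega\}$, where $\Omega$ is a set of directions of positive measure. Uniformly in $\theta\in\Omega$, we have $p(s\theta)\ge c$ for $0<s\le c$, and $s\mapsto p(s\theta)$ is Lipschitz on $(0,\infty)$. If $\alpha\ge1$, uniformly bounded variation may replace the Lipschitz condition.

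**(A3)** $\sigma=\gamma_0-g$ is continuous and bounded away from 0 on $\mathcal C$, with $g(0)=0$. For some $k\ge1$, the functions $g_\theta(s)=g(s\theta)$ satisfy
$$cs^{k-1}\le g_\theta'(s)\le Cs^{k-1},\qquad|g_\theta''(s)|\le Cs^{k-2}\qquad(0<s\le1,\ \theta\in\Omega).$$

A smooth, strongly concave $\sigma$ with an interior maximum has $k=2$. The case $k=1$ covers, for example, a maximum at the end of an interval. Define

$$\nu=\alpha+d/k,\qquad h=h_n=n^{-1/(\alpha k+d)},\qquad T_i=\gamma_0-|\varepsilon_i|.$$

We will see that $T_i$ has density of order $t^{\nu-1}$, so that $a_n=n^{1/\nu}=h^{-k}$. Since $g(z_i)\le T_i$,

$$|z_i|\le CT_i^{1/k}.\tag{4}$$

The main tool is an inequality that does not use (A1)–(A3). For $u\in R^d$, let $P_u$ be the law of $R(u)=\varepsilon-Zu$. Given a positive Borel function $\ell$, let $Q_{u,r}$ be the conditional law of $z_1/\ell(r)$ given $\varepsilon_1-u^Tz_1=r$. Let $W$ denote the $L_1$ Wasserstein distance. Suppose that there are $\tau,K>0$, numbers $\omega,\kappa\in(0,1)$ and a Borel set $\mathcal B\subset R^n$ such that the following hold whenever $|u|=\tau$.

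**(B1)** $P_0(\mathcal B)\ge1-\omega$, and the total variation distance between $P_u$ and $P_0$ is at most $\omega$.

**(B2)** For $r\in\mathcal B$, the laws $Q_{0,r_i}$ and $Q_{u,r_i}$ are supported in the ball of radius $K$ about 0, and $\sum_iW(Q_{u,r_i},Q_{0,r_i})^2\le\omega$.

**(B3)** For $r\in\mathcal B$ and each $i$, the first coordinate under $Q_{0,r_i}$ falls in any interval of length $2y$ with probability at most $Ky^\kappa$.

THEOREM 1. *Assume the model (1) and conditions (B1)–(B3). Then every convex criterion satisfies*
$$P\{\Delta(\Phi)<\omega^{1/10}\tau\}\le C\omega^{\kappa/20},$$
*where $C$ depends only on $d$, $K$ and $\kappa$.*

*Proof.* Put $\eta=\omega^{1/10}$. Assume first that $\Phi$ is continuously differentiable and strongly convex.

Let $D(r)=\min_a\Phi(r-a\mathbf 1)$, and let $w(r)$ be the gradient of $\Phi$ at the minimizing point. Then $w$ is continuous and $\mathbf 1^Tw(r)=0$, so $D(r')\ge D(r)+w(r)^T(r'-r)$. Hence $G(u)=\sum_iw_i(R(u))z_i$ satisfies

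$$D(R(u'))\ge D(R(u))-G(u)^T(u'-u).\tag{5}$$

For a unit vector $\theta$, define the events

$$A_+=\{\theta^TG(\tau\theta)\ge\eta|G(\tau\theta)|\},\qquad A_-=\{\theta^TG(-\tau\theta)<-\eta|G(-\tau\theta)|\}.$$

Applying (5) in both directions gives $\theta^TG(\tau\theta)\le\theta^TG(-\tau\theta)$, so these events are disjoint.

Each of them implies $\Delta(\Phi)\ge\eta\tau$. Indeed, let $u=\pm\tau\theta$. If $G(u)=0$ then $b+u$ is the slope of a minimizer. Otherwise, by (5), the slope error $e$ of any minimizer satisfies $G(u)^Te\ge G(u)^Tu\ge\eta\tau|G(u)|$. Therefore

$$P\{\Delta(\Phi)<\eta\tau\}\le1-P(A_+)-P(A_-).\tag{6}$$

Now fix $|u|=\tau$ and $r\in\mathcal B$, and put $v_i=w_i(r)\ell(r_i)$. Let $(\zeta_i,\zeta_i')$ be independent optimal couplings of $Q_{0,r_i}$ and $Q_{u,r_i}$. Then $G=\sum v_i\zeta_i$ has the law of $G(0)$ given $R(0)=r$, and $G'=\sum v_i\zeta_i'$ has the law of $G(u)$ given $R(u)=r$. We claim that

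$$P(|G'-G|>\eta|G|)\le C\eta^{\kappa/2}.\tag{7}$$

This is trivial if $v=0$, so we may normalize $|v|=1$. Let $W_i=E|\zeta_i'-\zeta_i|$. Separating the variance from the squared mean and using (B2),

$$E|G'-G|^2\le2K\sum v_i^2W_i+\Big(\sum|v_i|W_i\Big)^2\le2K\sqrt\omega+\omega\le C\eta^5.$$

Thus $P(|G'-G|>\eta^2)\le C\eta$, and it remains to bound $P(|G|\le\eta)$. If some $|v_i|\ge\eta^{1/2}$, we condition on the other terms and obtain the bound $K\eta^{\kappa/2}$ from (B3). Otherwise $\sum|v_i|^3\le\eta^{1/2}$. The first coordinates of the $\zeta_i$ are bounded, and by (B3) their variances are bounded below. The Berry–Esseen theorem then gives the bound $C\eta^{1/2}$. This proves (7).

When $|G'-G|\le\eta|G|$, the inequality $\theta^TG\ge3\eta|G|$ implies $\theta^TG'\ge\eta|G'|$. Likewise, $\theta^TG<-3\eta|G|$ implies $\theta^TG'<-\eta|G'|$. Integrating over $r$ and using (B1), we obtain

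$$\begin{aligned}P(A_+)&\ge P\{\theta^TG(0)\ge3\eta|G(0)|\}-C\eta^{\kappa/2}-2\omega,\\ P(A_-)&\ge P\{\theta^TG(0)<-3\eta|G(0)|\}-C\eta^{\kappa/2}-2\omega.\end{aligned}$$

Substitution in (6) gives

$$P\{\Delta(\Phi)<\eta\tau\}\le P\{G(0)\ne0,\ |\theta^TG(0)|\le3\eta|G(0)|\}+C\eta^{\kappa/2}.$$

The average of the first term on the right over the unit sphere is at most $C\eta$. This proves the theorem for smooth, strongly convex $\Phi$.

For general $\Phi$, let $\Phi^m(r)=\inf_{r'}\{\Phi(r')+m|r-r'|^2\}$. These functions are convex and continuously differentiable, and they increase to $\Phi$ (Rockafellar and Wets, 1998, Theorems 1.25 and 2.26). The bound therefore holds for $\Phi_m(r)=\Phi^m(r)+|r|^2/m$.

Suppose that $\Delta(\Phi)<\infty$. Then $X$ has full rank and the set $\mathcal M$ of minimizers is compact. Fix $\epsilon>0$, and let $\mathcal S$ be the set of points at distance $\epsilon$ from $\mathcal M$. By lower semicontinuity, there is a level $L$ above the minimum such that $\Phi(Y-X\phi)>L$ on $\mathcal S$. By monotonicity and compactness, $\Phi_m(Y-X\phi)>L$ on $\mathcal S$ for large $m$. At a fixed point of $\mathcal M$, on the other hand, it is eventually below $L$. Convexity then places its minimizer within $\epsilon$ of $\mathcal M$. Hence $\limsup_m\Delta(\Phi_m)\le\Delta(\Phi)$, and Fatou's lemma completes the proof. $\square$

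To apply Theorem 1, we need to know how a change of slope affects a single observation. The joint density need not be smooth at the edge of its support, so we use coordinates that move with that edge.

LEMMA 1. *Assume (A1)–(A3). For $|r|<\gamma_0$, put $t=\gamma_0-|r|$, $\ell(r)=t^{1/k}$ and $\lambda=|u|t^{1/k-1}$. Let $f_u$ be the density of $\varepsilon_1-u^Tz_1$. There is $\lambda_0>0$ such that, for $\lambda\le\lambda_0$:*

*(a) $f_0(r)\asymp t^{\nu-1}$ and $|f_u(r)/f_0(r)-1|\le C\lambda$.*

*(b) $Q_{0,r}$ and $Q_{u,r}$ are supported in the ball of radius $C$, and $W(Q_{u,r},Q_{0,r})\le C\lambda$.*

*(c) Under $Q_{0,r}$, the first coordinate falls in any interval of length $2y$ with probability at most $Cy^\kappa$, where $\kappa=\min(\alpha,1)/2$.*

*Proof.* By symmetry, take $r\ge0$. Let $\sigma_0=\inf_{\mathcal C}\sigma$. Since $|u|\le C\lambda$, we may assume $|u|\le\sigma_0/2$. For $e\ge-\sigma_0/2$, the joint density of $(z_1,\varepsilon_1)$ at $(z,e)$ has the form

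$$p(z)\,\Lambda(\sigma(z),e)\,(\sigma(z)-e)^{\alpha-1}I\{e<\sigma(z)\}.$$

Here $\Lambda$ is Lipschitz and lies between two positive constants, and we extend it to $R^2$ with these properties. We also extend $g_\theta$ to $s>1$ as $g_\theta(1)+g_\theta'(1)(s^k-1)/k$. Then, on $(0,\infty)$, $g_\theta'(s)\asymp s^{k-1}$ and $\ln g_\theta'$ is a Lipschitz function of $\ln s$.

Fix $\theta\in\Omega$ and put $\chi=u^T\theta$. At $z=s\theta$ and $e=r+u^Tz$, we have $\sigma(z)-e=t-g_\theta(s)-\chi s$. Let $s_0$ solve $g_\theta(s_0)=t$. Then $s_0\asymp t^{1/k}$ and $|\chi|s_0\le C\lambda t$. If $\lambda_0$ is small, then $g_\theta'(s)+\chi\ge ct/s_0$ for $s\ge s_0/2$. So $g_\theta(s)+\chi s=t$ has exactly one root $s_u$ in that range, and $s_u=s_0\{1+O(\lambda)\}$.

For $0<y<1$, define

$$H_u(y)=t-g_\theta(s_uy)-\chi s_uy=\int_y^1s_ug_\theta'(s_uv)\,dv+\chi s_u(1-y).$$

We have $H_0(y)\asymp t(1-y)$. The integrand equals $s_0g_\theta'(s_0v)\{1+O(\lambda)\}$, so $H_u(y)=H_0(y)\{1+O(\lambda)\}$, uniformly in $y$ and $\theta$.

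The substitution $z=s_uy\theta$ gives $f_u(r)=\int_\Omega\int_0^1m_u\,dy\,d\theta$, where

$$m_u(\theta,y)=s_u^dy^{d-1}p(s_uy\theta)\,\Lambda\big(\gamma_0-g_\theta(s_uy),\,r+\chi s_uy\big)\,H_u(y)^{\alpha-1}.$$

Since $s_0\le C$, condition (A2) gives $\iint m_0\asymp t^{\nu-1}$. Comparing the factors one at a time,

$$|m_u-m_0|\le Ct^{\nu-1}(1-y)^{\alpha-1}\{\lambda+|p(s_uy\theta)-p(s_0y\theta)|\}.$$

In the Lipschitz case, the last difference is $O(\lambda)$. In the bounded variation case, its integral over $y$ is $O(\lambda)$ and $(1-y)^{\alpha-1}\le1$. Either way, $\iint|m_u-m_0|\le C\lambda t^{\nu-1}$, which proves (a).

It follows that the two conditional laws of $(\theta,y)$ can be coupled to agree with probability at least $1-C\lambda$. The corresponding values of $z/t^{1/k}$ are bounded, and they differ by $O(\lambda)$ when the coordinates agree. This proves (b).

Finally, the Lebesgue density of $Q_{0,r}$ is at most $C(1-y)^{\alpha-1}$. Since $\kappa<\alpha$, its $L_{1/(1-\kappa)}$ norm is bounded, and Hölder's inequality gives (c). $\square$

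THEOREM 2. *Assume the model (1) and conditions (A1)–(A3). There are constants $c,C>0$ such that, for all $n\ge2$, all $\epsilon\in(0,1)$ and every convex criterion $\Phi$,*
$$P\{\Delta(\Phi)<\epsilon\,\delta_n\}\le C\epsilon^c.$$

*Proof.* We may assume that $v=\epsilon^{1/3}$ is smaller than a suitable constant. Put

$$\tau=v^2\delta_n,\qquad t_0=vh^k,\qquad\lambda(t)=\tau t^{1/k-1}.$$

In all three cases of (2), $\delta_n\le Ch^{k-1}$. Thus $\lambda(t)\le Cv$ for $t\ge t_0$, and Lemma 1 applies there. Part (a) of that lemma gives

$$nP(T_1<2t_0)\le Cv^\nu,\qquad nE[\lambda(T_1)^2I(T_1\ge t_0)]\le Cn\tau^2\int_{t_0}^{\gamma_0}t^{\alpha-\alpha^*-1}dt\le Cv^2.\tag{8}$$

For the last step, note that $\alpha-\alpha^*>-2$. Evaluating the integral in each case of (2) shows that it is at most $Cv^{-2}/(n\delta_n^2)$.

Let $\mathcal B$ consist of those $r$ for which every $t_i=\gamma_0-|r_i|$ is at least $t_0$ and $\sum\lambda(t_i)^2\le v$. By (8) and Markov's inequality, $P_0(\mathcal B)\ge1-C(v^\nu+v)$.

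Let $|u|=\tau$. If $T_1\ge2t_0$, then (4) gives $|u^Tz_1|\le C\lambda(T_1)T_1\le T_1/2$. Hence both $f_0$ and $f_u$ give mass at most $P(T_1<2t_0)$ to $\{r:\gamma_0-|r|<t_0\}$. Using Lemma 1(a) on the complement,

$$n\int\big(\sqrt{f_u}-\sqrt{f_0}\big)^2\le C(v^\nu+v^2).$$

The square root of the left side bounds the total variation distance between $P_u$ and $P_0$.

Together with Lemma 1(b) and (c), this verifies (B1)–(B3) with $\omega=Cv^{\min(\nu,2)/2}$, where we take $C\ge1$. Since $\omega^{1/10}\tau\ge v^3\delta_n$, the result follows from Theorem 1. $\square$

The bound is uniform in $\Phi$, so it also holds for a criterion learned from an independent sample. It limits selection from the same sample as well. For any list $\Phi_1,\cdots,\Phi_N$ fixed in advance,

$$P\Big\{\min_j\Delta(\Phi_j)<\epsilon\delta_n\Big\}\le CN\epsilon^c.$$

Thus even an oracle that sees both the data and $b$, and chooses among $n^{o(1)}$ convex criteria, cannot improve the exponent in (2).

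## 4 Attainable rates

Write $e=(e_0,e_1^T)^T=\phi-\beta$ and $\gamma(e)=\max_i|\varepsilon_i-x_i^Te|$. The next lemma is a localized form of the argument with nearly active constraints used by Yi and Neykov (2024).

LEMMA 2. *Assume (A1)–(A3). There is $c>0$ with the following property. For any sequence $l=l_n\to0$ with $l\ge h$, there are random variables $K_n=O_p(1)$ such that*
$$\gamma(e)\ge\gamma_0-K_nl^k+c(|e_0|+l|e_1|)\quad\text{for all }e.$$

*Proof.* Choose $d+1$ affinely independent Lebesgue density points of $\mathcal C$. Let $B_0,\cdots,B_d$ be the intersections of $\mathcal C$ with sufficiently small balls around them. For every $e\neq0$, there is a $j$ such that $e_0+z^Te_1$ has constant sign on $lB_j$ and

$$|e_0+z^Te_1|\ge c(|e_0|+l|e_1|)\quad\text{for }z\in lB_j.\tag{9}$$

For fixed $M$ and large $n$, each of the $2(d+1)$ events $\{z_1\in lB_j,\ \pm\xi_1>1-Ml^k\}$ has probability at least $cl^d(Ml^k)^\alpha\ge cM^\alpha/n$. All of them therefore occur in the sample with probability at least $1-2(d+1)\exp(-cM^\alpha)$. The corresponding observations have $\pm\varepsilon_i\ge\gamma_0-C(1+M)l^k$. It remains to use the one in $lB_j$ whose sign is opposite to that of $x_i^Te$. $\square$

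Taking $l=h$, we get

$$\sup\{|e_0|+h|e_1|:\gamma(e)\le\gamma_0\}=O_p(h^k).\tag{10}$$

When $\gamma_0$ is known, one can use the analytic center estimator (Bai *et al.*, 1999; Knight, 2010). Its criterion is $-\sum\ln(\gamma_0^2-r_i^2)$ if $\max|r_i|<\gamma_0$, and $+\infty$ otherwise.

THEOREM 3. *Assume the model (1) and conditions (A1)–(A3). The slope error is $O_p(\delta_n)$ for the $L_\infty$ estimator if $\alpha<\alpha^*$, for the least squares estimator if $\alpha>\alpha^*$, and for the analytic center estimator with known $\gamma_0$ in all cases.*

*Proof.* The statement for least squares is standard, since $E(\varepsilon_i|z_i)=0$. The other two estimators satisfy $\gamma(e)\le\gamma_0$, so (10) settles the case $\alpha<\alpha^*$.

Let $e$ be the error of the analytic center estimator, and put $y_i=x_i^Te/T_i$. By Lemma 1(a), $h^k/\min_iT_i=O_p(1)$. With (4) and (10), this gives $M=\max_i|y_i|=O_p(1)$.

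The derivative of $-\ln(\gamma_0^2-r^2)$ at $\varepsilon_i$ is $q_i/T_i$, where $q_i=2\varepsilon_i/(\gamma_0+|\varepsilon_i|)$. Between $\varepsilon_i$ and $\varepsilon_i-x_i^Te$, its second derivative is at least $\{(1+M)T_i\}^{-2}$. Comparing the criterion at $e$ and at 0, we obtain

$$|y|^2\le2(1+M)^2q^Ty.$$

Let $\Pi_T$ be the projection onto the column space of the matrix with rows $x_i^T/T_i$. This space contains $y$, so $|y|\le2(1+M)^2|\Pi_Tq|$. Given all the $(z_i,|\varepsilon_i|)$, the $q_i$ are independent, have mean 0 and are bounded by 1. Hence $E|\Pi_Tq|^2\le d+1$, and

$$\sum_{i=1}^n(x_i^Te)^2/T_i^2=O_p(1).\tag{11}$$

Since $T_i\le\gamma_0$, this gives $e=O_p(n^{-1/2})$, which settles the case $\alpha>\alpha^*$.

Suppose that $\alpha=\alpha^*$, so that $\alpha k+d+2=2k$. Let $l$ range over the powers of 2 in $[h^{1/2},h^{1/4}]$, whose number is of order $\ln n$. The number of observations with $z_i\in lB_j$ and $|\xi_i|>1-l^k$ is binomial, with mean at least $cnl^{\alpha k+d}\ge c\sqrt n$. With probability tending to 1, all these counts exceed half their means. Such observations have $T_i\le Cl^k$, and

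$$\sum_ll^{-2k}I(T_i\le Cl^k)\le C'T_i^{-2}.$$

By (9), the left side of (11) is therefore at least

$$c\sum_ll^{-2k}\,nl^{\alpha k+d}\,l^2|e_1|^2\ge c'\,n\ln n\,|e_1|^2.\qquad\square$$

The threshold $\alpha<2$ for improving on the least squares exponent with homogeneous noise thus becomes $\alpha<2-(d+2)/k$. For a quadratic peak, no convex criterion improves on the rate $n^{-1/2}$ unless $d=1$ and $\alpha\le1/2$.

The LS-Chebyshev estimator can fall well short of $\delta_n$.

THEOREM 4. *Assume the model (1) and conditions (A1)–(A3). Let $e_1$ be the slope error of the estimator minimizing (3), and put $m=\max(1,k-1)$.*

*(a) If $\alpha k+d\ge2$, then $e_1=O_p(h^m)$.*

*(b) If $\alpha k+d>2$ and $k>1$, then also $h^m/|e_1|=O_p(1)$.*

*(c) $e_1=O_p(a_n^{-1})$ if and only if $k=1$ and $\alpha+d\ge2$.*

*Proof.* Let $S_n=n^{-1}\sum\varepsilon_ix_i=O_p(n^{-1/2})$. Let $V_n=n^{-1}\sum x_ix_i^T$, which has a positive definite limit. Comparing (3) at $e$ and at 0, and using $\gamma(0)\le\gamma_0$, gives

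$$2\gamma_0\{\gamma(e)-\gamma_0\}+e^TV_ne\le2S_n^Te.$$

(a) Here $n^{-1/2}\le h$. Apply Lemma 2 with $l=Mh$. By taking $M$ large, we can absorb the right side into the term $c(|e_0|+l|e_1|)$ with probability as close to 1 as we wish. Thus

$$|e_0|+h|e_1|+|e_1|^2=O_p(h^k),\tag{12}$$

and $\gamma(e)\to\gamma_0$ in probability.

Call $i$ active if $|\varepsilon_i-x_i^Te|=\gamma(e)$. By (4), (12) and Lemma 2, all active indices satisfy

$$|z_i|^k\le CT_i\le O_p(h^k)+C|e_1||z_i|.$$

It follows that $|z_i|=O_p(h)$, uniformly over active $i$. For $k>1$ this uses $e_1=O_p(h^{k-1})$, and for $k=1$ it uses $e_1=o_p(1)$.

The first order condition for (3) is

$$V_ne=S_n+\gamma(e)\sum_i\pi_i\,\mathrm{sgn}(\varepsilon_i-x_i^Te)\,x_i,\tag{13}$$

where $\pi$ is a probability vector supported on the active indices. The last $d$ rows of (13), with $e_0=O_p(h^k)$, give $e_1=O_p(h)$. Together with (12), this proves (a).

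(b) It suffices to show that $A_n=\{|e_1|\le\epsilon_nh^m\}$ has vanishing probability for every sequence $\epsilon_n\to0$.

Let $I$ and $J$ index the largest and smallest $\varepsilon_i$. By Lemma 1(a), $T_I$ and $T_J$ are of exact order $h^k$ in probability, so $z_I$ and $z_J$ are $O_p(h)$. For fixed $M$, consider the expected number of pairs $i\ne j$ with $T_i\le Mh^k$ and $|T_i-T_j|\le vh^k$. By the same lemma, it tends to 0 as $v\to0$, uniformly in $n$. The gaps separating $\varepsilon_I$ and $\varepsilon_J$ from the other errors are therefore at least of order $h^k$ in probability.

On $A_n$, an active index with positive residual satisfies

$$\varepsilon_I-\varepsilon_i\le(z_I-z_i)^Te_1=o_p(h^k),$$

and similarly for negative residuals. So, apart from an event of vanishing probability, only $I$ and $J$ can be active on $A_n$. The first row of (13) then shows that $\pi_I$ and $\pi_J$ are $1/2+o_p(1)$. Now $e_0$, $e_1$ and $S_n$ are all $o_p(h)$ on $A_n$, so the other rows give $z_I-z_J=o_p(h)$ there.

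However, given all the errors and $z_J$, the vector $z_I/T_I^{1/k}$ has law $Q_{0,\varepsilon_I}$. Lemma 1(c) then gives $h/|z_I-z_J|=O_p(1)$. Hence $P(A_n)\to0$.

(c) If $k=1$ and $\alpha+d\ge2$, then $a_n^{-1}=h$ and (a) applies. If $k>1$ and $\alpha k+d>2$, then (b) rules out the rate $h^k$, since $m<k$. In the remaining cases $\nu<2$, so $a_n^{-1}=o(\delta_n)$ and Theorem 2 rules it out. $\square$

Equation (13) shows what the point process heuristic misses. The active covariates converge to the peak, so they coincide in the limiting linear program. In a finite sample they are a distance of order $h$ apart, and this difference acts directly on the slope.

EXAMPLE 2. Let a scalar covariate $x$ be uniform on $[x_0,1]$ with $0<x_0<1$, and let the noise be uniform on $[-x^\eta,x^\eta]$ with $\eta>0$. This is a truncated, random design version of Example 3 of Knight (2020), who asked for a $\sqrt n$-consistent modification of the $L_\infty$ estimator. Here $\alpha=k=d=1$. By Theorem 4 and (12), the LS-Chebyshev estimator is such a modification, and by Theorem 2 no convex criterion has a better rate for the slope. With uniform noise and a quadratic peak in $d$ dimensions, its slope error is instead of exact order $n^{-1/(d+2)}$.

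## 5 Dropping convexity

In Example 1, dividing each residual by $\sigma(z_i)$ makes the noise homogeneous. One might therefore attribute Theorem 2 to the fact that $\Phi$ does not see the covariates. We now show that, without convexity, this restriction costs an equivariant estimator nothing.

We use the following special case of the theorem of Falconer (1986) on sets with prescribed projections, known as the digital sundial theorem; see also Falconer *et al.* (2014, section 4).

> Let $1\le m<N$, and let $\mathcal U$ be an open set of $m$-dimensional subspaces of $R^N$. There is a Borel set $E\subset R^N$ whose orthogonal projection onto $V$ has positive $m$-dimensional measure for almost every $V\in\mathcal U$, and measure zero for almost every $V\notin\mathcal U$.

Let $\Pi$ be the projection onto $H=\{r:\mathbf 1^Tr=0\}$. The possible centered residual vectors form the affine subspace

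$$\mathcal L=\{\Pi(Y-Z\phi_1):\phi_1\in R^d\},$$

whose distribution does not depend on $\beta$. Call a slope estimator $\tilde b$ *equivariant* if $\Pi(Y-Z\tilde b)$ is a Borel function $r^*(\mathcal L)$ of this subspace. This expresses equivariance under adding $X\phi$ to $Y$ and under affine changes of the covariates.

THEOREM 5. *Assume the model (1), where $(z_i,\varepsilon_i)$ has a joint density and $n\ge d+2$. Let $\tilde b$ be equivariant and let $\eta\in(0,1)$. There is a non-random compact set $S\subset R^n$, not depending on $\beta$, with the following property. With probability at least $1-\eta$, the function $\phi\mapsto\mathrm{dist}(Y-X\phi,S)$ attains its minimum, and every minimizer satisfies $|\phi_1-\tilde b|\le\eta$.*

*Proof.* Identify $H$ with $R^{n-1}$. Describe $\mathcal L$ by the orthogonal complement $V$ of its direction in $H$, together with the point at which it meets $V$. Then $\mathcal L$ meets a set exactly when this point lies in the projection of the set onto $V$.

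The law of $V$ is absolutely continuous with respect to the invariant measure, because $\Pi Z$ has a density and a Gaussian matrix would give the invariant measure. Given $Z$, the point has a density on $V$.

We first localize Falconer's set $E$ for a given $\mathcal U$. For an open ball $B$, let $E(B,\mathcal U)$ be the union of the sets $(E\cap B')+q$, over rational balls $B'$ and rational vectors $q$ with $B'+q\subset B$. Its projection is null for almost every $V\notin\mathcal U$.

For almost every $V\in\mathcal U$, its projection covers almost all of the projection of $B$. Otherwise, the uncovered part would have a density point, which is the projection of some $x\in B$. There are arbitrarily small $B'$ for which the projection of $E\cap B'$ has positive measure, and so has a density point that is the projection of some $x'\in E\cap B'$. Taking $q$ close to $x-x'$ gives a contradiction. Thus, with probability 1,

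$$\mathcal L\text{ meets }E(B,\mathcal U)\iff\mathcal L\text{ meets }B\text{ and }V\in\mathcal U.\tag{14}$$

This holds simultaneously for all rational balls $B$ and all $\mathcal U$ in a countable base.

Choose $\eta'>0$ so that the smallest singular value of $\Pi Z$ exceeds $\eta'/\eta$ with probability at least $1-\eta/3$. By Lusin's theorem, $r^*$ is continuous on a compact set $\mathcal K$ of affine subspaces that has probability at least $1-\eta/3$.

Call $(B,\mathcal U)$ admissible if, for every $\mathcal L\in\mathcal K$ that meets $B$ and has $V\in\mathcal U$, all points of $B$ are within $\eta'$ of $r^*(\mathcal L)$. Each $\mathcal L\in\mathcal K$ has an admissible pair with $r^*(\mathcal L)\in B$ and $V\in\mathcal U$. Indeed, as $B$ and $\mathcal U$ shrink to $r^*(\mathcal L)$ and $V$, the affine subspaces in question converge to $\mathcal L$, and continuity applies.

Let $S_0$ be the union of the sets $E(B,\mathcal U)$ over admissible pairs. By (14), for almost every $\mathcal L\in\mathcal K$, the set $\mathcal L\cap S_0$ is non-empty and lies within $\eta'$ of $r^*(\mathcal L)$. The Jankov–von Neumann theorem (Kechris, 1995, Theorem 18.1) provides a universally measurable choice of a point in this set. By inner regularity of the law of that point, there is a compact $S\subset S_0$ such that

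$$P(\mathcal L\in\mathcal K,\ \mathcal L\cap S=\emptyset)\le\eta/3.$$

When $\mathcal L$ meets $S$, the minimizers are exactly those $\phi$ with $Y-X\phi\in\mathcal L\cap S$. So, with probability at least $1-\eta$, minimizers exist and satisfy $|\Pi Z(\phi_1-\tilde b)|\le\eta'$, and hence $|\phi_1-\tilde b|\le\eta$. $\square$

EXAMPLE 3. In the model of Example 1, we fit an envelope by linear programming, in the manner of Knight (2001). Minimize $\sum q(z_i)$ over $\phi$ and polynomials $q$ of degree at most 2, subject to $|Y_i-x_i^T\phi|\le q(z_i)$ for all $i$. Among the solutions, take the one with the smallest residual norm. The resulting slope estimator is equivariant. We claim that its error is $O_p(n^{-1})$.

Put $q_\pm(z)=q(z)-\sigma(z)\pm(e_0+e_1z)$, and let $M$ be the larger of the supremum norms of $q_+$ and $q_-$ on $[-1,1]$. Feasibility and optimality give

$$q_\pm(z_i)\ge-\{\sigma(z_i)\mp\varepsilon_i\},\qquad\sum_i(q_++q_-)(z_i)\le0.$$

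Divide $[-1,1]$ into $J$ equal intervals. For each sign, each interval contains an observation with $\sigma(z_i)\mp\varepsilon_i=O_p(n^{-1})$. The quadratics $q_\pm$ have Lipschitz constant at most $4M$, so $q_\pm\ge-8M/J-O_p(n^{-1})$ on $[-1,1]$. Hence

$$\frac1n\sum_i(|q_+|+|q_-|)(z_i)\le32M/J+O_p(n^{-1}).$$

By the law of large numbers and the equivalence of norms on quadratics, the left side is at least $cM$ with probability tending to 1. Fixing $J>64/c$ gives $M=O_p(n^{-1})$. The claim follows because $q_+-q_-=2(e_0+e_1z)$.

Theorem 5 with $\eta=1/n$ now yields a Lipschitz function of the residual vector whose minimizers have slope error $O_p(n^{-1})$. The construction is not a practical method. It shows that the gap between $n^{-1}$ and $n^{-1/2}$ in Example 1 is due to convexity.
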